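\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,cite}
\usepackage[margin=2.2cm]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newenvironment{proof}{\par\noindent\textit{Proof:}}{\hfill$\blacksquare$\par\medskip}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Wt}{\widetilde{W}}
\newcommand{\rank}{\operatorname{rank}}

\title{Optimal Communication Rate of Binary Secure Aggregation with Pairwise Keys on Triangle-Free Tori and Hypercubes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In topological secure aggregation, every user of a network broadcasts one message and must learn the sum of its neighbors' inputs, but nothing else about them. Zhang \emph{et al.}~\cite{ring} showed that, with independent pairwise keys, the optimal rate on a ring of at least five users is two broadcast symbols per input symbol. We solve the higher-dimensional problem in the same model, which requires perfect security against each individual user. \emph{On a torus of dimension $D\ge2$ whose side lengths are at least $4$ and not all equal to $4$, the optimal rate is exactly $D+\frac12$ over every finite field.} Masking separately for each recipient, which is optimal on the ring, would cost $2D$. Our scheme is explicit and linear, and it also attains the minimum key rate $2D-1$. On the hypercube of dimension $d\ge2$, over fields of characteristic two, the optimal rate is $\frac{d+1}{2}$ for odd $d$ and $\frac{d+1}{2}-\frac1d$ for even $d$. Together with the ring theorem, these results settle every triangle-free torus for binary inputs. The converses hold for nonlinear schemes of any block length.
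\end{abstract}

\section{Introduction}

In federated learning (FL)~\cite{mcmahan}, users train a common model by exchanging updates in place of data. In its decentralized form there is no server, and each user combines the updates of its neighbors in a communication graph. Rings, tori and hypercubes are standard choices for this graph~\cite{ying}. An update can reveal the data behind it, so secure aggregation (SA) protocols such as that of Bonawitz \emph{et al.}~\cite{bonawitz} hide the updates under pairwise masks that cancel in the sum.

Information-theoretic SA asks how much communication and key material perfect security requires. Zhao and Sun~\cite{zhaosun} answered this question for a single server, and fully connected networks were treated in~\cite{dsa,groupwise}. Topological secure aggregation (TSA)~\cite{tsa} allows an arbitrary graph. If a dealer can distribute correlated keys, then rate one is achievable on rings, prisms and complete graphs over suitable fields~\cite{tsa}.

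The work closest to ours is that of Zhang, Yu, Li, Zhao and Caire~\cite{ring}, who replaced the dealer by independent pairwise keys. They proved that the optimal rate on a $K$-user ring is $1$ for $K=3,4$ and $2$ for $K\ge5$, and left other sparse graphs open. For $K\ge5$ their scheme sends each recipient its own masked copy of the input. Recipient-specific masks are also used in practical protocols~\cite{cesar}, and they give rate $d$ on a $d$-regular graph. The ring converse rests on the fact that the two recipients of a message depend on disjoint sets of keys. Tori and hypercubes behave differently, because the key on a diagonal of a $4$-cycle can serve both of the other corners. For these networks we know of no published bounds better than the cut-set bound $1$ and the achievable rate $d$.

\textbf{Contribution.}
We determine exactly how much this reuse of keys saves. On a torus of dimension $D\ge2$, with sides at least $4$ and not all $4$, the optimal rate is $D+\frac12$. For example, it is $5/2$ on a large square torus, where separate masking costs $4$. On hypercubes in characteristic two, we obtain the exact rate in every dimension $d\ge2$. There are three main ingredients: a scheme that broadcasts masked \emph{differences} between parts of an input; a converse that bounds the messages of the whole network jointly; and a converse that charges each key to both of its holders. The network-wide converse applies to every regular triangle-free graph.

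We use several ideas from earlier work. That a secure sum of $d$ inputs needs $d-1$ inputs' worth of key is shown in~\cite[Lemma~3]{zhaosun}; we need a variant of this fact. Adding the contributions of independent keys to a broadcast underlies the converses of~\cite{groupcast,ring}. We also use a Shearer-type chain-rule argument~\cite{mt}, Han's dual total correlation~\cite{han}, and the lifting of a local protocol to a covering graph~\cite{angluin}. Our second scheme adapts polynomial sharing of vectors and aggregation of shares~\cite{fy,light}. Deriving a share from an existing key, so that it need not be sent, is familiar from pseudorandom secret sharing~\cite{cdi}. All the statements we need are proved below.

\emph{Notation.} We write $X_{\mathcal A}=(X_i)_{i\in\mathcal A}$ and abbreviate $\mathcal A\setminus\{i\}$ to $\mathcal A\setminus i$. The entry of a vector $x$ with index $u$ is $x[u]$. Entropies are in $q$-ary units.

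\section{Problem Statement}

We use the model of~\cite{ring}. The $K$ users are the vertices $\Vc$ of a connected $d$-regular graph $\Gc$, where $d\ge2$. User $k$ has neighbor set $\Nc_k$ and an input $W_k$ that is uniform on $\F_q^L$. It wants the sum
\[
Y_k=\sum_{i\in\Nc_k}W_i .
\]
The \emph{torus} with sides $n_1,\dots,n_D\ge3$ has vertex set $\Z_{n_1}\times\dots\times\Z_{n_D}$, and $k$ is adjacent to $k\pm e_1,\dots,k\pm e_D$. It has degree $d=2D$, and it is triangle-free exactly when all sides are at least $4$. The \emph{hypercube} $Q_d$ has vertex set $\{0,1\}^d$, with edges between vectors that differ in one coordinate. The torus with all sides equal to $4$ is isomorphic to $Q_{2D}$.

\textbf{Pairwise key model.}
Every pair of users $e=\{i,j\}$, adjacent or not, may share a key $S_e=S_{ij}$ of any finite size. We also allow user $k$ a private random variable $P_k$. Our schemes do not use $P_k$ and our converses permit it, so the results hold with or without it. The inputs, keys and private variables are mutually independent, and we call them the \emph{sources}. User $k$ stores $Z_k=(P_k,(S_{kj})_{j\ne k})$.

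\textbf{Communication protocol.}
User $k$ broadcasts to its neighbors a single message $X_k$, which is an arbitrary function of $(W_k,Z_k)$. Recovery requires
\begin{equation}\label{eq:rec}
H(Y_k\mid X_{\Nc_k},W_k,Z_k)=0,\qquad k\in\Vc .
\end{equation}

\textbf{Security model.}
The users are honest but curious and do not collude. Security requires
\begin{equation}\label{eq:sec}
I(X_{\Nc_k};W_{\Nc_k}\mid Y_k,W_k,Z_k)=0,\qquad k\in\Vc .
\end{equation}

The communication rate and the key rate are $R_X=\max_kH(X_k)/L$ and $R_Z=\max_kH(Z_k)/L$. For fixed $\Gc$ and $q$, we let $R_X^*$ be the infimum of $R_X$ over all $L$ and all schemes satisfying \eqref{eq:rec} and \eqref{eq:sec}.

\section{Main Results}

\begin{theorem}[Tori]\label{thm:torus}
Consider a torus of dimension $D\ge2$ whose sides are at least $4$ and not all equal to $4$. Over every finite field,
\[
R_X^*=D+\frac12 .
\]
Moreover, every scheme has $R_Z\ge2D-1$, and one linear scheme with $L=4D(D-1)$ attains both rates.
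\end{theorem}

A \emph{rectagraph} is a connected triangle-free graph in which any two vertices have $0$ or $2$ common neighbors. Every hypercube is a rectagraph.

\begin{theorem}[Hypercubes]\label{thm:cube}
Let $d\ge2$, and let $\Gc$ be $Q_d$ or any other $d$-regular rectagraph. If $q$ is a power of $2$, then
\[
R_X^*=\begin{cases}
\dfrac{d+1}{2}, & d\text{ odd},\\[2mm]
\dfrac{d+1}{2}-\dfrac1d, & d\text{ even}.
\end{cases}
\]
If $q$ is odd, then $\frac{d+1}{2}-\frac1d\le R_X^*\le\frac{d+1}{2}$.
\end{theorem}

Both theorems use the following general bounds.

\begin{theorem}\label{thm:general}
Let $\Gc$ be triangle-free and $d$-regular, $d\ge2$, with adjacency matrix $A$. Suppose that any two users have at most $\mu$ common neighbors, and that each user has at most $\nu$ users at distance two. Then
\begin{equation}\label{eq:general}
\frac{d-1}{\mu}+\frac{\rank_{\F_q}A}{K}\;\le\;R_X^*\;\le\;\frac{\nu}{d}+1 .
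\end{equation}
In particular, $R_X^*=\frac{d-1}{\mu}+1$ if any two users have $0$ or $\mu$ common neighbors and $A$ is invertible over $\F_q$.
\end{theorem}

\textit{Proof:} Section~\ref{sec:scheme} gives the schemes and Section~\ref{sec:converse} the converses. Each lower bound is proved for the average over the users, and hence for the maximum. We first comment on the formulas.

\textit{1) Origin of the Rate:} Taken together, the messages must carry all the neighborhood sums, which costs about one symbol per user. They must also carry $d-1$ key symbols for each neighborhood. On a triangle-free torus a key lies inside at most two neighborhoods, so the total is $1+\frac{d-1}{2}=D+\frac12$. Theorem~\ref{thm:torus} says that there is no further cost.

\textit{2) The Ring Is Exceptional:} At $D=1$ the formula would give $3/2$, whereas the rate for $K\ge5$ is $2$~\cite{ring}. Such a ring has no $4$-cycle, so no key serves twice and the same count gives $1+1$.

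\textit{3) Role of Parity:} In characteristic two, the neighborhood sums of $Q_d$ are linearly independent exactly when $d$ is odd. For even $d$ the rate drops by exactly $1/d$. The case $d=2$ is the rate-one scheme for the $4$-user ring in~\cite{ring}. For binary inputs, the jump between ring lengths $4$ and $5$ thus persists in every dimension: the rate is $D+\frac12-\frac1{2D}$ on $\Z_4^D$, and it is strictly larger as soon as one side is longer.

\section{Proposed Schemes}\label{sec:scheme}

To prove \eqref{eq:sec}, we will show that the distribution of $X_{\Nc_k}$ given $(W_\Vc,Z_k)$ depends only on $(Y_k,Z_k)$. We use one standard fact.

\begin{lemma}\label{lem:conn}
Let each edge of a connected graph carry an independent uniform element of a finite vector space, added at one endpoint and subtracted at the other. Then the tuple of vertex totals is uniform among the tuples with sum zero.
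\end{lemma}
\begin{proof}
The map from edge values to vertex totals is linear, and its values have sum zero. Every zero-sum tuple is attained, as one sees by assigning values to the edges of a spanning tree from the leaves inward.
\end{proof}

\subsection{Motivating Example}

\begin{example}[$D=2$]\rm
Label the directions $e_1,e_2,-e_1,-e_2$ by $0,1,2,3$. Each user arranges its $L=8$ input symbols and one random symbol $r$ in four columns, one per direction:
\[
\big(\Wt^0,\Wt^1,\Wt^2,\Wt^3\big)=
\begin{pmatrix}
0&r&w_3&w_6\\
0&w_1&w_4+r&w_7\\
0&w_2&w_5&w_8+r
\end{pmatrix}.
\]
It broadcasts the four differences of cyclically consecutive columns. Each is masked by a key shared with the user on the diagonal between the two directions.

Fix a receiver $k$, and let $(a)$ denote the neighbor that reaches $k$ by a step in direction $a$. Neighbors $(0)$ and $(2)$ send $\Wt_{(0)}^1-\Wt_{(0)}^0+S$ and $\Wt_{(2)}^1-\Wt_{(2)}^2+S'$. Both keys are known to neighbor $(3)$, which sends the correction $\Wt_{(3)}^1-\Wt_{(3)}^3-S-S'$. These three vectors add up to
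\[
\sum_a\Wt_{(a)}^1-\Lambda,\qquad\text{where }\Lambda=\sum_a\Wt_{(a)}^a .
\]
In the same way, user $k$ obtains every column sum up to the common offset $\Lambda$. Column $0$ is zero, so $\Lambda$ can be removed. The offset becomes known to user $k$, but its three entries are masked by the symbols $r$ of three different neighbors.

So far each user sends four differences and four corrections, or $24$ symbols. Its four corrections sum to zero, which saves three symbols. It also chooses $r$ so that one masked entry is zero, which saves one more. The rate is $20/8=5/2$.\hfill$\lozenge$
\end{example}

\subsection{General Scheme for Tori}\label{sec:torus-scheme}

Let $D\ge2$, let all sides be at least $3$, and put $d=2D$. The set of directions is $\Dc=\{\pm e_1,\dots,\pm e_D\}$, and $u\perp v$ means $v\ne\pm u$. There are $d(d-2)/2$ unordered pairs with $u\perp v$. Fix the directions $o=e_1$ and $z=e_2$. All vectors below lie in $\F_q^{d-1}$, with coordinates indexed by $\Dc\setminus o$. Let $b_u$, $u\ne o$, be the standard basis, and put $b_o=0$.

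For each user $i$ and each unordered pair $u\perp v$, take an independent uniform vector $S_i^{uv}=-S_i^{vu}$. It is shared by user $i$, whom we call its \emph{owner}, and user $i+u+v$. No other keys are used.

Write the input of user $i$ as $d$ vectors $W_i^u$, $u\in\Dc$, subject to $W_i^o=0$ and $W_i^z[z]=0$. This leaves $L=(d-1)^2-1=d(d-2)$ free symbols. We write $Y_k$ in the same form. Define
\begin{equation}\label{eq:pad}
r_i=-S_i^{oz}[z],\qquad \Wt_i^u=W_i^u+r_ib_u .
\end{equation}
The message $X_i$ consists of the \emph{differences} and the \emph{corrections}
\begin{align}
M_i^{uv}&=\Wt_i^v-\Wt_i^u+S_i^{uv}, && u\perp v,\label{eq:diff}\\
C_i^{v}&=\Wt_i^v-\Wt_i^{-v}-\sum_{u:\,u\perp v}S_{i-u-v}^{uv}, && v\in\Dc .\label{eq:corr}
\end{align}
User $i$ holds every key that appears here. These vectors satisfy
\begin{equation}\label{eq:relations}
M_i^{vu}=-M_i^{uv},\qquad M_i^{oz}[z]=0,\qquad \sum_{v\in\Dc}C_i^v=0 .
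\end{equation}
The second identity follows from \eqref{eq:pad}. In the third, the terms $\Wt_i^v$ cancel under $v\mapsto-v$, and each key occurs once as $S^{uv}_{i-u-v}$ and once as $S^{vu}_{i-u-v}$. By \eqref{eq:relations}, the number of symbols that must be transmitted is
\[
\frac{d(d-2)}{2}(d-1)-1+(d-1)^2=\frac{d-1}{2}L+L=\Big(D+\frac12\Big)L .
\]
Each user holds $d(d-2)$ key vectors of length $d-1$, so $R_Z=d-1=2D-1$.

\textbf{Recovery.}
Fix a user $k$, and put
\begin{equation}\label{eq:offset}
\rho=\sum_{u\in\Dc}r_{k-u},\qquad
\Lambda=\sum_{u\in\Dc}\Wt_{k-u}^u=\sum_{u\in\Dc}W_{k-u}^u+\sum_{u\ne o}r_{k-u}b_u .
\end{equation}
For each $v\in\Dc$, user $k$ computes
\begin{equation}\label{eq:decode}
U^v:=C_{k+v}^v+\sum_{u:\,u\perp v}M_{k-u}^{uv}
=\sum_{u\in\Dc}\big(\Wt_{k-u}^v-\Wt_{k-u}^u\big)
=Y_k^v+\rho b_v-\Lambda .
\end{equation}
The keys cancel because $(k+v)-u-v=k-u$. In the sum over $\Dc$, the term $u=-v$ comes from the correction and the term $u=v$ is zero. Now $U^o=-\Lambda$, so $U^v-U^o=Y_k^v+\rho b_v$. Since $Y_k^z[z]=0$, user $k$ finds $\rho=(U^z-U^o)[z]$, and then every $Y_k^v$.

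\textbf{Proof of Security.}
The two holders of a key differ in two coordinates, so they are not adjacent. Hence no key in $Z_k$ occurs in $X_{\Nc_k}$. Fix all the inputs and $Z_k$. We describe the distribution of $X_{\Nc_k}$ in three steps.

\emph{Step 1: the differences.} Let $i\in\Nc_k$. One key symbol owned by $i$ determines $r_i$, and hence $\Wt_i$. Each remaining key symbol owned by $i$ masks its own transmitted entry in \eqref{eq:diff}. Thus the symbols $(r_i)_{i\in\Nc_k}$ and the transmitted entries of the neighbors' differences are jointly uniform. By \eqref{eq:offset}, the map $(r_i)_{i\in\Nc_k}\mapsto(\rho,\Lambda)$ is a bijection: $\Lambda$ determines $r_{k-u}$ for $u\ne o$, and $\rho$ then determines $r_{k-o}$. So $\rho$, $\Lambda$ and the transmitted entries of the differences are jointly uniform, whatever the inputs are.

\emph{Step 2: the corrections used by $k$.} By \eqref{eq:decode}, each $C_{k+v}^v$ is a fixed function of $Y_k$ and the variables of Step 1.

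\emph{Step 3: the other corrections.} Condition also on all keys owned by users in $\Nc_k$. This fixes the variables of Steps 1 and 2. Let $\ell=k+v$. The keys subtracted in the corrections of $\ell$ are $S_{\ell-a-c}^{ac}$ with $a\perp c$. If $v\in\{a,c\}$, the owner is in $\Nc_k$ and the key is fixed. Otherwise the owner is $k+(v-a-c)$. The vector $v-a-c$ has two nonzero coordinates if $-v\in\{a,c\}$, and three if not, so this owner is outside $\Nc_k$. Such keys are therefore still independent and uniform, and within $X_{\Nc_k}$ each occurs only in $C_\ell^a$ and $C_\ell^c$, with opposite signs.

These keys are the edges of the graph on $\Dc\setminus v$ in which $a$ and $c$ are adjacent when $a\perp c$. This graph is connected, since $-v$ is adjacent to every other vertex. By Lemma~\ref{lem:conn} and \eqref{eq:relations}, the tuple $(C_\ell^a)_{a\ne v}$ is uniform among the tuples with sum $-C_\ell^v$. Different neighbors $\ell$ use disjoint sets of such keys, so their tuples are conditionally independent.

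The inputs enter this description only through $Y_k$. This proves \eqref{eq:sec} and the achievability part of Theorem~\ref{thm:torus}.

\subsection{Scheme for Triangle-Free Graphs and Hypercubes}\label{sec:poly-scheme}

Let $\Gc$ be as in Theorem~\ref{thm:general}. Choose a field $\F=\F_{q^s}$ containing distinct points $\alpha_\ell$, $\ell\in\Vc$. Put $L=ds$, and identify $W_i$ linearly with a polynomial $p_i\in\F[x]$ of degree less than $d$. For each ordered pair $(i,\ell)$ at distance two, users $i$ and $\ell$ share an independent uniform key $T_{i\ell}\in\F$. Define the \emph{shares} of user $i$ and the \emph{corrections} of user $\ell$ by
\[
M_{i\ell}=p_i(\alpha_\ell)+T_{i\ell},\qquad
C_{\ell k}=p_\ell(\alpha_\ell)-\sum_{i\in\Nc_k\setminus\ell}T_{i\ell}\quad(k\in\Nc_\ell).
\]
Each user broadcasts all its shares. The corrections are sent in one of two ways.

\emph{(i) General case.} User $\ell$ encrypts each $C_{\ell k}$ with a fresh one-time pad shared with $k$. The rate is at most $(\nu+d)/d$. If any two users have $0$ or $\mu$ common neighbors, counting paths of length two shows that we may take $\nu=d(d-1)/\mu$. The rate is then $\frac{d-1}{\mu}+1$, which equals $\frac{d+1}2$ on a rectagraph.

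\emph{(ii) Rectagraphs with $d$ and $q$ even.} Mapping a user $j$ at distance two from $\ell$ to $\Nc_j\cap\Nc_\ell$ is a bijection onto the pairs in $\Nc_\ell$. The key $T_{j\ell}$ occurs in exactly the two corrections of $\ell$ indexed by that pair. Hence
\[
\sum_{k\in\Nc_\ell}C_{\ell k}=d\,p_\ell(\alpha_\ell)-2\sum_jT_{j\ell}=0 .
\]
User $\ell$ sends $d-1$ of its corrections without encryption. The rate is $\big(\binom d2+d-1\big)/d=\frac{d+1}{2}-\frac1d$.

\textbf{Recovery.}
For each $\ell\in\Nc_k$, user $k$ computes
\begin{equation}\label{eq:interp}
C_{\ell k}+\sum_{i\in\Nc_k\setminus\ell}M_{i\ell}=\sum_{i\in\Nc_k}p_i(\alpha_\ell).
\end{equation}
It interpolates $Y_k$ from these $d$ values.

\textbf{Proof of Security.}
Fix the inputs and $Z_k$. Every share sent by a neighbor of $k$ has its own key, which is not in $Z_k$, so these shares are jointly uniform. By \eqref{eq:interp}, they and $Y_k$ determine $C_{\ell k}$ for all $\ell\in\Nc_k$. It remains to consider $C_{\ell k'}$ for $\ell\in\Nc_k$ and $k'\ne k$.

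In case (i), these corrections are hidden by independent pads unknown to $k$. In case (ii), condition also on the keys $T_{i\ell}$ with $i\in\Nc_k$. For $\ell\in\Nc_k$, the remaining keys $T_{j\ell}$ are the edges of the complete graph on $\Nc_\ell\setminus k$. They are not in $Z_k$, and within $X_{\Nc_k}$ they occur only in the corrections of $\ell$. Signs do not matter in characteristic two. So, by Lemma~\ref{lem:conn}, $(C_{\ell k'})_{k'\ne k}$ is uniform among the tuples with sum $C_{\ell k}$, independently for each $\ell$. In both cases \eqref{eq:sec} follows. This proves the upper bounds in Theorems~\ref{thm:cube} and~\ref{thm:general}.

\section{Converse}\label{sec:converse}

Throughout this section, $\Gc$ is triangle-free and $d$-regular, and the scheme is arbitrary.

\textit{Proof outline:} We first show that the messages heard by one user carry at least $(d-1)L$ symbols of information about the keys inside its neighborhood. We add these contributions over the network and obtain Theorem~\ref{thm:general}. The adjacency matrix of a torus may be singular, and we remove the resulting loss by lifting the scheme to a longer torus. For hypercubes of even dimension the rank bound is too weak, and we instead charge each key to both of its holders.

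We will repeatedly use the following inequality. Let $U$ and $\Gamma\subseteq\Gamma'$ be collections of sources, with $U$ disjoint from $\Gamma'$. For any random variable $X$,
\begin{equation}\label{eq:mono}
I(X;U\mid\Gamma)=H(U)-H(U\mid X,\Gamma)\le H(U)-H(U\mid X,\Gamma')=I(X;U\mid\Gamma').
\end{equation}

Let $B_k=(S_{ik})_{i\in\Nc_k}$ be the keys on the edges at $k$, and let $B$ be the keys on all edges of $\Gc$. Let $S^{(k)}$ be the keys whose two holders both lie in $\Nc_k$. Since $\Gc$ is triangle-free, $S^{(k)}$ is disjoint from $B$. For a set $\Tc$ of users at distance two from $i$, write $S_{i,\Tc}=(S_{ij})_{j\in\Tc}$ and define
\[
f_i(\Tc)=I(X_i;S_{i,\Tc}\mid W_i,B_i).
\]
Then $f_i(\emptyset)=0$ and $f_i(\Tc)\le H(X_i)$. The chain rule and \eqref{eq:mono} show that $f_i$ is supermodular:
\begin{equation}\label{eq:super}
f_i(\Tc\cup\Tc')-f_i(\Tc')\ge f_i(\Tc)-f_i(\Tc\cap\Tc').
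\end{equation}

\subsection{Recovery and Security at One User}

\begin{lemma}\label{lem:one}
For every user $k$, with $\Nc=\Nc_k$,
\begin{align}
H(Y_k\mid X_\Nc,B_k)&=0,\label{eq:a}\\
H(W_\Nc\mid X_\Nc,B_k)&\ge(d-1)L,\label{eq:b}\\
I(X_\Nc;S^{(k)}\mid W_\Nc,B_k)&\ge(d-1)L,\label{eq:c}\\
f_i(\Nc\setminus i)&\ge L,\qquad i\in\Nc .\label{eq:d}
\end{align}
\end{lemma}
\begin{proof}
The sources held by $k$, other than $B_k$, are held by none of its neighbors. They are therefore independent of $(X_\Nc,W_\Nc,B_k)$ and can be dropped from \eqref{eq:rec}. This gives \eqref{eq:a}. By \eqref{eq:sec},
\[
H(W_\Nc\mid X_\Nc,B_k)\ge H(W_\Nc\mid X_\Nc,Y_k,W_k,Z_k)=H(W_\Nc\mid Y_k)=(d-1)L,
\]
which is \eqref{eq:b}. Since $d\ge2$, the same argument gives
\begin{equation}\label{eq:hidden}
H(W_i\mid X_i,S_{ik})\ge H(W_i\mid Y_k)=L,\qquad i\in\Nc .
\end{equation}

Next, take $X_i$ and all the sources held by the users in $(\Nc\setminus i)\cup\{k\}$. From these one can compute $X_\Nc$, then $Y_k$, and then $W_i$. Among these sources, user $i$ holds only $S_{ik}$ and $S_{i,\Nc\setminus i}$. The others are independent of $(W_i,Z_i)$ and can be dropped, so
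\begin{equation}\label{eq:open}
H(W_i\mid X_i,S_{ik},S_{i,\Nc\setminus i})=0 .
\end{equation}
In particular, $H(W_\Nc\mid X_\Nc,B_k,S^{(k)})=0$. With \eqref{eq:b} and the independence of the sources, this gives
\[
(d-1)L\le I(W_\Nc;S^{(k)}\mid X_\Nc,B_k)\le I(W_\Nc,X_\Nc;S^{(k)}\mid B_k)=I(X_\Nc;S^{(k)}\mid W_\Nc,B_k),
\]
which is \eqref{eq:c}. In the same way, \eqref{eq:hidden}, \eqref{eq:open} and \eqref{eq:mono} give
\[
L\le I(W_i;S_{i,\Nc\setminus i}\mid X_i,S_{ik})\le I(X_i;S_{i,\Nc\setminus i}\mid W_i,S_{ik})\le f_i(\Nc\setminus i),
\]
which is \eqref{eq:d}.
\end{proof}

\subsection{Merging All Neighborhoods: Theorem~\ref{thm:general}}

Order the non-adjacent pairs of users arbitrarily. For such a pair $e$, let $S_{<e}$ be the keys of the earlier non-adjacent pairs, and put
\[
a_e=I(X_\Vc;S_e\mid W_\Vc,B,S_{<e})\ge0 .
\]
By the chain rule,
\begin{equation}\label{eq:split}
\sum_{i\in\Vc}H(X_i)\ge H(X_\Vc\mid B)\ge I(X_\Vc;W_\Vc\mid B)+\sum_ea_e .
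\end{equation}
By \eqref{eq:a}, the pair $(X_\Vc,B)$ determines $Y_\Vc=AW_\Vc$. Hence
\begin{equation}\label{eq:rank}
I(X_\Vc;W_\Vc\mid B)\ge I(Y_\Vc;W_\Vc\mid B)=H(Y_\Vc)=L\rank_{\F_q}A .
\end{equation}
Now fix $k$. Replace $X_{\Nc_k}$ by $X_\Vc$ in \eqref{eq:c}, and expand by the chain rule in the chosen order. By \eqref{eq:mono}, the term of a pair $e\subseteq\Nc_k$ is at most $a_e$. Thus $\sum_{e\subseteq\Nc_k}a_e\ge(d-1)L$. Each pair lies in at most $\mu$ neighborhoods, so summing over $k$ gives $\mu\sum_ea_e\ge K(d-1)L$. Together with \eqref{eq:split} and \eqref{eq:rank}, we obtain
\begin{equation}\label{eq:global}
\frac1{KL}\sum_{i\in\Vc}H(X_i)\ge\frac{d-1}{\mu}+\frac{\rank_{\F_q}A}{K}.
\end{equation}
With scheme (i) of Section~\ref{sec:poly-scheme}, this proves Theorem~\ref{thm:general}.\hfill$\blacksquare$

\subsection{Lifting to a Longer Torus: Theorem~\ref{thm:torus}}

In a torus with sides at least $4$, two users have a common neighbor only if they differ by $u+v$ with $u\perp v$, or by $2u$. In the first case they have two common neighbors. In the second they have one, or two if that side has length $4$. So we may take $\mu=2$.

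Relabel the coordinates so that $n_1\ge5$. For $m\ge1$, let $\Gc'$ be the torus with sides $mn_1,n_2,\dots,n_D$, and let $\pi:\Gc'\to\Gc$ reduce the first coordinate modulo $n_1$. Since $n_1\ge5$, the map $\pi$ is injective on every ball of radius two.

We turn the given scheme on $\Gc$ into a scheme on $\Gc'$, whose users have independent inputs. Each pair $\{i,j\}$ at distance one or two in $\Gc'$ shares a fresh independent copy of $S_{\pi(i)\pi(j)}$. By injectivity, user $i$ receives at most one copy of each key of $\pi(i)$. It draws the missing components of $Z_{\pi(i)}$ privately and applies the encoder of $\pi(i)$.

Consider a user $k$ of $\Gc'$. The map $\pi$ is a bijection from $\Nc_k\cup\{k\}$ to $\Nc_{\pi(k)}\cup\{\pi(k)\}$. Any two users in $\Nc_k\cup\{k\}$ are within distance two, so they share a copy of the correct key. Every other source is held by at most one of them. Their inputs, stored variables and messages therefore have the same joint distribution as those of their images. So \eqref{eq:rec} and \eqref{eq:sec} hold on $\Gc'$, and the average message entropy is unchanged.

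Let $A'$ be the adjacency matrix of $\Gc'$. Call the set of users with a given first coordinate a layer; each layer has $K/n_1$ users. If $A'x=0$, the equation at $k$ expresses $x[k+e_1]$ through the values of $x$ on the layer of $k$ and the preceding layer. Thus $x$ is determined by two consecutive layers, and $\rank A'\ge mK-2K/n_1$ over every field. Applying \eqref{eq:global} to $\Gc'$, we find that the original scheme satisfies
\[
\frac1{KL}\sum_{i\in\Vc}H(X_i)\ge\frac{2D-1}{2}+1-\frac{2}{mn_1}.
\]
Letting $m\to\infty$ gives $R_X\ge D+\frac12$.

For the key rate, \eqref{eq:c} gives $H(S^{(k)})\ge(d-1)L$. Each key is stored by two users and lies inside at most two neighborhoods. Hence
\[
\sum_iH(Z_i)\ge2\sum_eH(S_e)\ge\sum_kH(S^{(k)})\ge K(2D-1)L .
\]
With the scheme of Section~\ref{sec:torus-scheme}, this proves Theorem~\ref{thm:torus}.\hfill$\blacksquare$

\subsection{Charging a Key to Both Holders: Theorem~\ref{thm:cube}}

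Let $\Gc$ be a $d$-regular rectagraph. The diagonal entries of $A^2$ equal $d$, and the other entries are $0$ or $2$. If $d$ is odd and $q$ is even, then $A^2=I$ over $\F_q$, and Theorem~\ref{thm:general} gives $R_X^*=\frac{d+1}2$. It remains to show that $R_X\ge\frac{d+1}2-\frac1d$ for all $d\ge2$ and all $q$.

For distinct $i,j\in\Nc_k$, define
\[
\delta_k(i,j)=f_i(\Nc_k\setminus i)-f_i(\Nc_k\setminus\{i,j\})
=I\big(X_i;S_{ij}\mid W_i,B_i,S_{i,\Nc_k\setminus\{i,j\}}\big).
\]
This measures the contribution of the single key $S_{ij}$ to the single message $X_i$.

\begin{lemma}\label{lem:both}
For every user $k$,
\[
\sum_{i\in\Nc_k}\ \sum_{j\in\Nc_k\setminus i}\delta_k(i,j)\ge2(d-1)L .
\]
\end{lemma}
\begin{proof}
Write $\Nc=\Nc_k$ and $O_\ell=(X_\ell,W_\ell)$. For a set $\Pc$ of pairs in $\Nc$, consider the conditional dual total correlation
\[
\Phi(\Pc)=H(O_\Nc\mid B_k,S_\Pc)-\sum_{\ell\in\Nc}H(O_\ell\mid O_{\Nc\setminus\ell},B_k,S_\Pc).
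\]
If $\Pc$ contains all the pairs, the variables $O_\ell$ are conditionally independent, so $\Phi(\Pc)=0$. For $\Pc=\emptyset$, note that $W_\ell$ is determined by $(X_\Nc,W_{\Nc\setminus\ell},B_k)$, by \eqref{eq:a}. Therefore
\[
\Phi(\emptyset)=H(W_\Nc\mid X_\Nc,B_k)+\Big[H(X_\Nc\mid B_k)-\sum_{\ell\in\Nc}H(X_\ell\mid O_{\Nc\setminus\ell},B_k)\Big].
\]
The bracket is nonnegative by the chain rule, so \eqref{eq:b} gives $\Phi(\emptyset)\ge(d-1)L$.

Now add one pair $e=\{i,j\}\notin\Pc$, and write $\Gamma=(B_k,S_\Pc)$. Then
\begin{align*}
\Phi(\Pc)-\Phi(\Pc\cup\{e\})
&=I(O_\Nc;S_e\mid\Gamma)-\sum_{\ell\in\Nc}I(O_\ell;S_e\mid O_{\Nc\setminus\ell},\Gamma)\\
&\le I(O_\Nc;S_e\mid\Gamma)-I(O_j;S_e\mid O_{\Nc\setminus j},\Gamma)\\
&=I(O_{\Nc\setminus j};S_e\mid\Gamma).
\end{align*}
Enlarge $\Gamma$ to $\Gamma'$ by adding $W_i$, $B_i$ and all the sources held by the users in $\Nc\setminus\{i,j\}$. The key $S_e$ is not in $\Gamma'$. By \eqref{eq:mono}, the last expression is at most
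\[
I(O_{\Nc\setminus j};S_e\mid\Gamma')=I(X_i;S_e\mid\Gamma')=\delta_k(i,j),
\]
where the final step drops the sources not held by $i$. By symmetry, the same decrease of $\Phi$ is also at most $\delta_k(j,i)$. It is thus at most $\frac12\big(\delta_k(i,j)+\delta_k(j,i)\big)$. Adding the pairs one at a time decreases $\Phi$ by at least $(d-1)L$ in total, which proves the lemma.
\end{proof}

\begin{lemma}\label{lem:local}
In a $d$-regular rectagraph, every user $i$ satisfies
\[
H(X_i)\ge\frac{d-1}{2}L+\frac1{2d}\sum_{k\in\Nc_i}\ \sum_{j\in\Nc_k\setminus i}\delta_k(i,j).
\]
\end{lemma}
\begin{proof}
For $k\in\Nc_i$, put $\Tc_k=\Nc_k\setminus i$. For $k'\in\Nc_i\setminus k$, the sets $\Tc_k$ and $\Tc_{k'}$ have exactly one user in common. As $k'$ varies, this user runs once through $\Tc_k$.

Order $\Nc_i$ uniformly at random, and let $\Tc_k^-$ be the part of $\Tc_k$ covered by the earlier sets $\Tc_{k'}$. Adding the sets in this order and applying \eqref{eq:super} at each step gives
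\begin{equation}\label{eq:order}
H(X_i)\ge f_i\Big(\bigcup_{k\in\Nc_i}\Tc_k\Big)\ge\sum_{k\in\Nc_i}\big[f_i(\Tc_k)-f_i(\Tc_k^-)\big].
\end{equation}
The size of $\Tc_k^-$ is uniform on $\{0,\dots,d-1\}$, and given its size it is a uniform subset of $\Tc_k$. Let $\varphi_k(t)$ be the average of $f_i$ over the $t$-element subsets of $\Tc_k$. Averaging \eqref{eq:super} over disjoint subsets gives $\varphi_k(t)+\varphi_k(d-2-t)\le\varphi_k(d-2)$ for $0\le t\le d-2$. Consequently,
\begin{align*}
\mathbb E\big[f_i(\Tc_k)-f_i(\Tc_k^-)\big]
&=\frac1d\sum_{t=0}^{d-2}\big[\varphi_k(d-1)-\varphi_k(t)\big]\\
&\ge\frac{d-1}{d}\Big[\varphi_k(d-1)-\frac12\varphi_k(d-2)\Big]\\
&=\frac{d-1}{2d}f_i(\Tc_k)+\frac1{2d}\sum_{j\in\Tc_k}\delta_k(i,j).
\end{align*}
The last step uses $\sum_{j\in\Tc_k}\delta_k(i,j)=(d-1)\big[\varphi_k(d-1)-\varphi_k(d-2)\big]$. Finally, $f_i(\Tc_k)\ge L$ by \eqref{eq:d}. Taking expectations in \eqref{eq:order} proves the lemma.
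\end{proof}

Sum Lemma~\ref{lem:local} over $i$, group the terms by $k$, and apply Lemma~\ref{lem:both}. This gives
\[
\frac1{KL}\sum_{i\in\Vc}H(X_i)\ge\frac{d-1}2+\frac{2(d-1)}{2d}=\frac{d+1}2-\frac1d .
\]
With the schemes of Section~\ref{sec:poly-scheme}, this proves Theorem~\ref{thm:cube}.\hfill$\blacksquare$

\section{Conclusion}

With pairwise keys, a torus of dimension $D\ge2$ whose sides are at least $4$ and not all $4$ has optimal communication rate $D+\frac12$ and optimal key rate $2D-1$. Separate masking for each recipient, although optimal on rings of at least five users, therefore loses a factor that tends to two as the dimension grows. In characteristic two we also found the exact rate of every hypercube of dimension at least two, which covers the remaining triangle-free tori. For hypercubes in odd characteristic our bounds differ by at most $1/d$. For tori with $D\ge2$ and a side of length $3$, the rate $D+\frac12$ is still achievable, but our converse does not apply and the optimal rate is open.

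\end{document}
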